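# THE ITERATION COMPLEXITY OF THE SEMI-SMOOTH NEWTON METHOD FOR PENALIZED OBSTACLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case iteration count of the semi-smooth Newton method for the penalized unilateral obstacle problem in function space is determined up to constant factors, uniformly in the penalty parameter $\gamma\ge1$ and the tolerance. The result holds for every coercive second order elliptic operator with bounded measurable coefficients and symmetric principal part on a bounded domain in $\mathbb R^n$. Convection is allowed. The iteration starts from a supersolution, which is available after one step. For all $L$ above a fixed threshold, the worst-case number of steps needed to reduce the error by $e^{-L}$ is comparable to the logarithmic mean of $L$ and $\sqrt\gamma\,L^{1-1/n}$. For fixed $L$ and large $\gamma$ this is of order $\sqrt\gamma/\log\gamma$. The upper bound requires neither strict complementarity nor regularity of the free boundary. The lower bound is attained with smooth data, also after a warm start.

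**Mathematics Subject Classification.** 49J40, 49M15, 65K15.

**Keywords and phrases.** Semi-smooth Newton methods, active set strategies, obstacle problems, penalization, iteration complexity.

## 1. Introduction

We are concerned with the number of Newton steps needed to solve a penalized form of the variational inequality

$$y\in H_0^1(\Omega),\quad y\le\psi,\qquad a(y,v-y)\ge(f,v-y)\quad\text{for all } v\in H^1_0(\Omega),\ v\le\psi. \tag{1.1}$$

Here $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain, $(\cdot,\cdot)$ is the $L^2(\Omega)$ inner product, and

$$a(u,v)=\int_\Omega \big(M\nabla u\cdot\nabla v+(\beta\cdot\nabla u)v+d\,uv\big).$$

The coefficients are bounded and measurable, $M$ is symmetric and uniformly positive definite, and $a(v,v)\ge\nu|\nabla v|_{L^2}^2$ on $H_0^1(\Omega)$ for some $\nu>0$. Positive constants $c,C$ depend only on $\Omega$ and $a$, unless a further dependence is indicated.

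For $\gamma\ge1$ and $f,\psi,\bar\lambda\in L^2(\Omega)$, let $(y_\gamma,\lambda_\gamma)\in H_0^1(\Omega)\times L^2(\Omega)$ be the unique solution of the regularized problem

$$\begin{cases}a(y,v)+(\lambda,v)=(f,v)\quad\text{for all }v\in H_0^1(\Omega),\\ \lambda=\max(0,\bar\lambda+\gamma(y-\psi)).\end{cases}\tag{1.2}$$

Ito and Kunisch [9] analyzed the semi-smooth Newton method for (1.2), which takes the following form.

**Primal-dual active set algorithm.** Given $y_0$, perform for $k=0,1,\dots$:

(i) Put $\mathcal A_{k+1}=\{\bar\lambda+\gamma(y_k-\psi)>0\}$.

(ii) Compute $(y_{k+1},\lambda_{k+1})$ from the first equation of (1.2) and $\lambda_{k+1}=\chi_{\mathcal A_{k+1}}(\bar\lambda+\gamma(y_{k+1}-\psi))$.

They proved global monotone convergence and local superlinear convergence [9, Theorems 2.1 and 2.2]. These theorems give no bound on the iteration count, which grows with $\gamma$ in the experiments of [9]. Our purpose is to determine its worst-case order.

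We measure the error by

$$E_k=\Big(a(y_k-y_\gamma,y_k-y_\gamma)+\gamma^{-1}|\lambda_k-\lambda_\gamma|_{L^2}^2\Big)^{1/2},\qquad k\ge1 .$$

A function $y\in H_0^1(\Omega)$ is a *supersolution* if

$$a(y,v)+(\max(0,\bar\lambda+\gamma(y-\psi)),v)\ge(f,v)\quad\text{for all } 0\le v\in H_0^1(\Omega).$$

The unconstrained solution is a supersolution. If $\bar\lambda=0$, so is the solution for any smaller penalty parameter. So is every iterate $y_k$ with $k\ge1$, whatever $y_0$ is.

Let $K(\gamma,L)$ be the least integer $K\ge0$ such that

$$E_{k+1}\le e^{-L}E_1\quad\text{for all }k\ge K,$$

for all $f,\psi,\bar\lambda\in L^2(\Omega)$ and all supersolutions $y_0$. Theorems 3.1 and 4.1 show that, for a constant $L_0$,

$$c\,\Psi(\gamma,L)\le K(\gamma,L)\le C\,\Psi(\gamma,L)\qquad\text{for all }\gamma\ge1,\ L\ge L_0, \tag{1.3}$$

where

$$\Psi(\gamma,L)=L\,H(\sqrt\gamma\,L^{-1/n}),\qquad H(x)=\int_0^1x^s\,ds=\frac{x-1}{\log x}.$$

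Three special cases are the following.

| Regime | Order of $K(\gamma,L)$ |
|---|---|
| $L\ge L_0$ fixed, $\gamma\to\infty$ | $\sqrt\gamma/\log\gamma$ |
| $e^{-L}=\gamma^{-s}$ with $s>0$ fixed, $\gamma\to\infty$ | $\sqrt\gamma/(\log\gamma)^{1/n}$ |
| $\gamma$ fixed, $L\to\infty$ | $L/\log L$ |

Let us relate (1.3) to earlier work. The local theory of semi-smooth Newton methods in function space is developed in [7, 15]. Orders of convergence are obtained in [15] under a quantitative strict complementarity condition, and path-following in $\gamma$ is studied in [8]. Global sublinear and linear rates for a Levenberg-Marquardt modification are proved in [1]. After discretization, the iteration count can be bounded in terms of the number of unknowns, see [14]. For the unpenalized discrete method, Papadopoulos and Hintermüller [13] prove that the active set is released layer by layer, and they give a global rate that depends on the violation of dual feasibility. Factorial rates are known for policy iteration in entropy-regularized stopping problems with finite horizon [2, 3]. Monotone active set expansion for symmetric M-matrices enters the accelerated algorithms of [18].

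For symmetric $a$, problem (1.2) amounts to minimizing a strongly convex functional with condition number $O(\gamma)$. Accelerated gradient methods [12] therefore need $O(\sqrt\gamma)$ elliptic solves for each fixed reduction of the objective gap. By (1.3), the unmodified Newton method improves on this order by a factor $\log\gamma$, also in the presence of convection. We are not aware of an earlier $o(\sqrt\gamma)$ bound for general data, or of a matching lower bound.

The logarithm reflects the locality of the operator. A correction decays in the active set on the length scale $\gamma^{-1/2}$. One therefore expects that a step which hardly reduces the error must release a layer that is thicker by a logarithmic factor. Proposition 3.1 is a version of this idea for arbitrary measurable sets.

Section 2 contains the basic recursion and a bound for large $k$. In Section 3 we prove the upper estimate in (1.3), and in Section 4 the lower one. We borrow the logarithmic test functions of Moser [10] and a subdivision argument in the spirit of Young [17]. The use of eigenvalue products is suggested by the superlinear convergence theory of conjugate gradients [16].

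We close this section with the standard facts that will be needed. The Dirichlet eigenvalues of $-\Delta$ on $\Omega$ satisfy $\mu_i\ge c\,i^{2/n}$. Nash's inequality [11] states that

$$|v|_{L^2}\le C|v|_{L^1}^{2\sigma}|\nabla v|_{L^2}^{1-2\sigma},\qquad \sigma=\tfrac1{n+2},\quad v\in H_0^1(\Omega). \tag{1.4}$$

The function $H$ is increasing, $H(1)=1$, and $H(tx)\le tH(x)$ for $t\ge1$. Moreover $\Psi(\gamma,L)=\int_0^1\gamma^{s/2}L^{1-s/n}ds$ is increasing in $L$. The following estimates [6, Theorems 8.17, 8.18 and 8.22] are used only in Section 4. For $n=1$ they follow by adding a dummy variable.

**Theorem 1.1.** *Let $B_\rho\subset B_{2\rho}\subset B_{4\rho}\subset\Omega$ be concentric balls and let $0\le V\le\Theta\rho^{-2}$. Let $\tilde a$ be the form $a(u,v)+(Vu,v)$ or its adjoint, and let $0\le v\in H^1(B_{4\rho})$ and $g\in L^\infty(B_{4\rho})$.*

(a) *If $\tilde a(v,\phi)\le(g,\phi)$ for all $0\le\phi\in H_0^1(B_{4\rho})$, then*
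$$\sup_{B_\rho}v\le C_\Theta\big(\rho^{-n/2}|v|_{L^2(B_{2\rho})}+\rho^2|g|_{L^\infty}\big).$$
*If $\tilde a(v,\phi)=(g,\phi)$ for all such $\phi$, then $v$ is continuous.*

(b) *If $\tilde a(v,\phi)\ge0$ for all such $\phi$, then $\rho^{-n}\int_{B_{2\rho}}v\le C_\Theta\inf_{B_\rho}v$.*

## 2. Global estimates for the iterative method

For $0\le V\in L^\infty(\Omega)$ we write

$$a_V(u,v)=a(u,v)+(Vu,v),\qquad\|v\|_V^2=a_V(v,v),\qquad\|g\|_{V,*}=\sup_{0\ne v\in H_0^1(\Omega)}\frac{(g,v)}{\|v\|_V}.$$

Let $G_Vg\in H_0^1(\Omega)$ solve $a_V(G_Vg,\cdot)=(g,\cdot)$. With $C$ independent of $V$,

$$|a_V(u,v)|\le C\|u\|_V\|v\|_V,\qquad \|G_Vg\|_V\le\|g\|_{V,*}\le C\|G_Vg\|_V. \tag{2.1}$$

Since $a(v,v^+)=a(v^+,v)=a(v^+,v^+)$, both $a_V$ and its adjoint satisfy the weak maximum principle. In particular $0\le G_{V'}g\le G_Vg$ if $g\ge0$ and $V\le V'$.

Unless stated otherwise, $y_0$ is a supersolution. We set

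$$w_k=y_k-\psi+\bar\lambda/\gamma,\qquad w_\gamma=y_\gamma-\psi+\bar\lambda/\gamma,\qquad \mathcal A_\gamma=\{w_\gamma>0\},\qquad V_\gamma=\gamma\chi_{\mathcal A_\gamma},$$

and, for $k\ge1$,

$$\delta_k=y_k-y_{k+1},\qquad r_k=-\chi_{\mathcal A_k\setminus\mathcal A_{k+1}}w_k\ge0 .$$

The monotonicity assertions in the next proposition go back to [9].

**Proposition 2.1.** *For $k\ge1$ we have $y_\gamma\le y_{k+1}\le y_k$, $\mathcal A_\gamma\subset\mathcal A_{k+1}\subset\mathcal A_k$, and*

$$\lambda_k-\lambda_{k+1}=\gamma(\chi_{\mathcal A_{k+1}}\delta_k-r_k),\qquad\delta_k=\gamma\,G_{\gamma\chi_{\mathcal A_{k+1}}}r_k,\qquad r_{k+1}\le\delta_k. \tag{2.2}$$

*Proof.* Let $k\ge0$ and $0\le v\in H_0^1(\Omega)$. The expression

$$a(y,v)+(\chi_{\mathcal A_{k+1}}(\bar\lambda+\gamma(y-\psi)),v)-(f,v)$$

is nonnegative for $y=y_k$, zero for $y=y_{k+1}$, and nonpositive for $y=y_\gamma$. The maximum principle gives $y_k\ge y_{k+1}\ge y_\gamma$, and the inclusions follow. The first identity in (2.2) is a consequence of $\lambda_k=\gamma\chi_{\mathcal A_k}w_k$. The second follows from $a(\delta_k,v)+(\lambda_k-\lambda_{k+1},v)=0$. Finally, $-w_{k+1}=\delta_k-w_k\le\delta_k$ on $\mathcal A_{k+1}$. □

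**Proposition 2.2.** *For $k\ge1$ we have $E_{k+1}\le2\gamma\|r_k\|_{V_\gamma,*}$. In particular $E_k\to0$.*

*Proof.* Put $z=y_k-y_\gamma$, $\omega=\mathcal A_{k+1}\setminus\mathcal A_\gamma$ and $R=\gamma\|r_k\|_{V_\gamma,*}$. Then

$$a_{V_\gamma}(z,v)+\gamma(\chi_\omega w_k,v)=\gamma(r_k,v),$$

and $0<w_k\le z$ on $\omega$. Taking $v=z$, and testing the equation for $\delta_k$ with $\delta_k$, we obtain

$$\|z\|_{V_\gamma}^2+\gamma|w_k|^2_{L^2(\omega)}\le R^2,\qquad\|\delta_k\|_{V_\gamma}^2+\gamma|\delta_k|^2_{L^2(\omega)}\le R^2 .$$

Since $E_{k+1}^2=\|z-\delta_k\|_{V_\gamma}^2+\gamma|w_k-\delta_k|^2_{L^2(\omega)}$, the estimate follows from the triangle inequality. The monotone sequence $y_k$ converges in $L^2(\Omega)$, so $r_k\to0$ in $L^2(\Omega)$ by (2.2). □

We next divide the iteration into blocks. Given integers $k_0,p,N\ge1$ and $0<t\le\gamma$, put $k_i=k_0+ip$ and

$$\begin{aligned}F_i&=\mathcal A_{k_{i-1}+1}\setminus\mathcal A_{k_i+1},& \rho_i&=\sup_{v\neq0}\frac{|v|^2_{L^2(F_i)}}{\|v\|_{V_i}^2}&&(1\le i\le N),\\ V_i&=V_\gamma+t\sum_{l=i+1}^N\chi_{F_l},& R_i&=\gamma\|r_{k_i}\|_{V_i,*}&&(0\le i\le N).\end{aligned}\tag{2.3}$$

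The sets $F_1,\dots,F_N,\mathcal A_\gamma$ are disjoint and $V_N=V_\gamma$. Hence

$$V_i\le\gamma\chi_{\mathcal A_{k_i+1}},\qquad E_{k_N+1}\le2R_N. \tag{2.4}$$

**Lemma 2.1.** *We have $\prod_{i=1}^N(1+t\rho_i)\le\exp\big(CN(tN^{-2/n})^{1/4}\big)$.*

*Proof.* Equip $H_0^1(\Omega)$ with the inner product $\langle\cdot,\cdot\rangle$ that induces $\|\cdot\|_{V_\gamma}$. By compactness, the supremum defining $\rho_i$ is attained at some $v_i$. Let $q_i$ be $\chi_{F_i}v_i$ normalized in $L^2(\Omega)$, with $q_i=0$ if $\rho_i=0$. Define $z_i$ by $\langle z_i,\cdot\rangle=(q_i,\cdot)$, and put $J_i=I+t\sum_{l>i}\langle z_l,\cdot\rangle z_l$. Then $\langle J_iv,v\rangle\le\|v\|_{V_i}^2$, so

$$\langle J_i^{-1}z_i,z_i\rangle=\sup_{v\ne0}\frac{(q_i,v)^2}{\langle J_iv,v\rangle}\ge\rho_i .$$

The rank-one formula $\det J_{i-1}=(1+t\langle J_i^{-1}z_i,z_i\rangle)\det J_i$ gives $\prod_i(1+t\rho_i)\le\det J_0$.

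The operator $J_0-I$ has rank at most $N$, and $\langle(J_0-I)v,v\rangle\le t|v|_{L^2}^2$ by Bessel's inequality. By the min-max principle, its $i$-th largest eigenvalue is at most $t/(\nu\mu_i)\le Ct\,i^{-2/n}$. It remains to use $\log(1+s)\le4s^{1/4}$ and $\sum_{i\le N}i^{-1/(2n)}\le2N^{1-1/(2n)}$. □

**Theorem 2.1.** *There is a constant $C_0\ge1$ such that, for all integers $N\ge\gamma^{n/2}$,*

$$E_{N+2}\le\big(C_0\gamma^{n/2}/N\big)^{N/(2n)}E_1 .$$

*Proof.* Take $k_0=p=1$ and $t=\gamma$ in (2.3). Then $r_{i+1}$ vanishes outside $F_i$, and $V_i\le V_{i-1}\le\gamma\chi_{\mathcal A_{i+1}}$. By (2.1) and (2.2),

$$R_i\le\gamma\rho_i^{1/2}|\delta_i|_{L^2(F_i)}\le\gamma\rho_i\|\delta_i\|_{\gamma\chi_{\mathcal A_{i+1}}}\le\gamma\rho_iR_{i-1}.$$

Let $s=(\gamma N^{-2/n})^{1/4}\le1$. Superadditivity of the geometric mean and Lemma 2.1 yield

$$1+\Big(\prod_i\gamma\rho_i\Big)^{1/N}\le\prod_i(1+\gamma\rho_i)^{1/N}\le e^{Cs}\le1+C's .$$

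Thus $E_{N+2}\le2(C's)^NR_0$. On $\mathcal A_1\setminus\mathcal A_2$ we have $\gamma r_1=\lambda_\gamma-\lambda_1$. Hence $R_0\le C\gamma|r_1|_{L^2}\le C\sqrt\gamma E_1$. Since $\sqrt\gamma\le N^{1/n}\le2^N$, the claim follows. □

## 3. Dependence on the penalty parameter

Theorem 2.1 does not cover the first $\gamma^{n/2}$ steps. To treat them we isolate the structure of (2.2).

**Definition 3.1.** A *chain of length $p$ over $V$* consists of measurable sets $\Omega\supset W_0\supset\dots\supset W_{p+1}$ and nonnegative functions $g_0,\dots,g_p\in L^2(\Omega)$ with the following properties: $g_j$ vanishes outside $D_j=W_j\setminus W_{j+1}$, and the functions

$$u_j=\gamma\,G_{V+\gamma\chi_{W_{j+1}}}g_j\qquad(0\le j\le p)$$

satisfy $g_{j+1}\le u_j$ for $j<p$.

For a chain we use the notation

$$s_j=\|u_j\|^2_{V+\gamma\chi_{W_{j+1}}},\quad \zeta_j=\chi_{W_{j+1}}u_j-g_j,\quad S=\sum_{j=0}^ps_j,\quad U=\sum_{j=0}^pu_j,\quad Z=\sum_{j=0}^p\zeta_j .$$

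Note that $u_j\ge0$ and

$$a_V(u_j,v)+\gamma(\zeta_j,v)=0\quad\text{for all }v\in H_0^1(\Omega). \tag{3.1}$$

### 3.1. Estimates for chains

The first estimate is a quasi-orthogonality property of the kind used for adaptive finite elements [4, 5]. Here the positivity of the increments gives a constant that is independent of the chain and of its length.

**Lemma 3.1.** *Every chain satisfies*

$$c\,S\le\|U\|_V^2+\gamma|Z|^2_{L^2(W_1)}\le\gamma^2\|g_0\|_{V,*}^2 .$$

*Proof.* On $D_i$ with $i\ge1$ we have $Z=\sum_{j<i}u_j-g_i$, and on $W_{p+1}$ we have $Z=U$. Thus $0\le Z\le U$ on $W_1$, while $Z=-g_0$ elsewhere. Summing (3.1) with $v=U$ gives

$$\|U\|_V^2+\gamma|Z|^2_{L^2(W_1)}\le\gamma(g_0,U),$$

which implies the second inequality.

For the first one, consider on $H_0^1(\Omega)\times L^2(W_1)$ the form

$$b((u,\zeta),(u',\zeta'))=a_V(u,u')+\gamma(\zeta,\zeta')_{L^2(W_1)},$$

with norm $[x]=b(x,x)^{1/2}$. Put $x_j=(u_j,\zeta_j|_{W_1})$, so that $s_j\le[x_j]^2$. For $l>j$ the function $\zeta_l$ vanishes outside $W_{j+1}$, and $\zeta_j=u_j$ on $W_{j+1}$. Hence $b(x_l,x_j)=0$ by (3.1).

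For an interval $I$ of indices let $x_I=\sum_{j\in I}x_j$ and $u_I=\sum_{j\in I}u_j$. Since $u_j\ge0$, the weight $\omega_I=|u_I|_{L^1}$ is additive in $I$. If $I'$ precedes $I''$, then $b(x_{I''},x_{I'})=0$. By the symmetry of $M$,

$$|b(x_{I'},x_{I''})|=|a(u_{I'},u_{I''})-a(u_{I''},u_{I'})|\le C\big([x_{I'}]\,|u_{I''}|_{L^2}+[x_{I''}]\,|u_{I'}|_{L^2}\big). \tag{3.2}$$

An interval $I$ with more than one element can be split, at a weighted median, into a singleton and at most two intervals of weight at most $\omega_I/2$. Let $q_I$ be the sum of $[x_{I'}]^2$ over these pieces $I'$. By (3.2) and (1.4),

$$q_I-[x_I]^2\le Cq_I^{1-\sigma}\omega_I^{2\sigma}.$$

Start from $\{0,\dots,p\}$, which has weight $\omega=|U|_{L^1}$, and split all non-singletons repeatedly. Let $Q_m$ be the sum of $[x_I]^2$ over the $m$-th partition. Its non-singletons have weight at most $2^{-m}\omega$, so the sum of their squared weights is at most $2^{-m}\omega^2$. Hölder's inequality gives

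$$Q_{m+1}-Q_m\le CQ_{m+1}^{1-\sigma}(2^{-m}\omega^2)^\sigma .$$

It follows that $Q_{m+1}^\sigma\le Q_m^\sigma+C(2^{-m}\omega^2)^\sigma$. Indeed, this is trivial if $Q_{m+1}\le Q_m$, and otherwise we divide by $Q_{m+1}^{1-\sigma}$. After finitely many steps only singletons remain. Therefore $S^\sigma\le Q_0^\sigma+C\omega^{2\sigma}$. Since $\omega^2\le CQ_0$ and $Q_0=\|U\|_V^2+\gamma|Z|^2_{L^2(W_1)}$, the proof is complete. □

The next proposition is the source of the logarithmic gain.

**Proposition 3.1.** *For every $\theta\in(0,1]$ there is a constant $C_\theta$ with the following property. If a chain over $V$ and a number $\kappa\ge1$ satisfy*

$$\gamma|v|^2_{L^2(W_1)}\le\kappa\|v\|_V^2\quad\text{for all }v\in H_0^1(\Omega),\qquad p\ge C_\theta H(\sqrt\kappa),$$

*then $\gamma\|g_p\|_{V,*}\le\theta\sqrt S$.*

*Proof.* Replacing $\kappa$ by $e^8\kappa$, we may assume that $\kappa\ge e^8$. Then $\mu=\sqrt\kappa/\log\kappa$ satisfies $1\le\mu\le H(\sqrt\kappa)$. We may also assume that $g_p\ne0$ and, by scaling, that $S=1$.

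*Step 1: a decreasing sequence.* Let $h\ge0$ be the solution of the adjoint problem $a_V(\cdot,h)=(g_p,\cdot)$, rescaled so that $\|h\|_V=1$. Then $a_V(v,h)\ge0$ for $v\ge0$, and $\|g_p\|_{V,*}\le C(g_p,h)$ by (2.1). Define

$$\alpha_j=\gamma(g_j,h),\qquad\kappa_j=\gamma\int_{D_j}h^2,\qquad l_j=\gamma\int_{W_{j+2}}u_jh,$$

the last quantity for $j<p$. Testing (3.1) with $h$ and using $g_{j+1}\le u_j$, we find

$$\alpha_j\ge\gamma\int_{W_{j+1}}u_jh\ge\alpha_{j+1}+l_j. \tag{3.3}$$

Moreover $\sum_{j\ge1}\kappa_j\le\kappa$ and $\alpha_1\le\gamma\int_{W_1}u_0h\le\sqrt{s_0\kappa}\le\sqrt\kappa$.

*Step 2: an estimate for one layer.* We claim that for $t>0$, $\Lambda\ge1$ and $0\le j<p$,

$$\alpha_{j+1}\le te^\Lambda\kappa_{j+1}+C\sqrt{s_{j+1}}\,\Big(1+\frac{\kappa_{j+1}}{\Lambda^2}+\frac{l_j}t\Big)^{1/2}. \tag{3.4}$$

Write $u=u_j$ and set

$$q=\frac h{u+th},\qquad P=q\nabla u,\qquad v_1=qh,\qquad v_2=h\min\Big(1,\frac1\Lambda\log\big(1+\frac u{th}\big)\Big),$$

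all understood as zero where $h=0$. Both $v_1$ and $v_2$ are Lipschitz functions of $(h,u)\in[0,\infty)^2$ that vanish at the origin. They therefore belong to $H_0^1(\Omega)$. Their gradients vanish a.e. on $\{h=0\}$.

Test (3.1) with $v_1$. Since $(g_j,v_1)\ge0$ and $uv_1\le\min(h^2,uh/t)$, we get

$$-a_V(u,v_1)\le\gamma\int_{W_{j+1}}uv_1\le\kappa_{j+1}+l_j/t .$$

On the other hand, $0\le tq\le1$ and $\nabla v_1=q\big((2-tq)\nabla h-P\big)$. Hence, by Young's inequality and $\|h\|_V=1$,

$$a_V(u,v_1)=\int_\Omega\Big(MP\cdot\big((2-tq)\nabla h-P\big)+h\,\beta\cdot P+(d+V)uv_1\Big)\le-c|P|_{L^2}^2+C .$$

Consequently

$$|P|_{L^2}^2\le C(1+\kappa_{j+1}+l_j/t). \tag{3.5}$$

Where $v_2<h$ we have

$$\nabla v_2=\frac{v_2}h\nabla h+\frac1\Lambda\big(P+(tq-1)\nabla h\big),$$

and elsewhere $\nabla v_2=\nabla h$ a.e. Thus $|\nabla v_2|\le2|\nabla h|+|P|/\Lambda$ pointwise. Also $v_2^2\le\min(h^2,uh/t)$. With (3.5) this gives

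$$\|v_2\|^2_{V+\gamma\chi_{W_{j+2}}}\le C\big(1+\kappa_{j+1}/\Lambda^2+l_j/t\big).$$

The equation for $u_{j+1}$ and (2.1) imply

$$\gamma(g_{j+1},v_2)\le C\sqrt{s_{j+1}}\,\|v_2\|_{V+\gamma\chi_{W_{j+2}}}.$$

Finally, where $v_2<h$ we have $g_{j+1}\le u\le te^\Lambda h$. Hence $\gamma(g_{j+1},h-v_2)\le te^\Lambda\kappa_{j+1}$, and (3.4) follows.

*Step 3: summation.* Let $m=\lfloor(p-1)/2\rfloor$. We take $C_\theta$ large enough that $m\ge\mu$. Sum (3.4) over $j=i,\dots,i+m-1$, where $i+m\le p$. By (3.3) and the Cauchy-Schwarz inequality,

$$m\,\alpha_{i+m}\le te^\Lambda\kappa+C\big(m+\kappa/\Lambda^2+\alpha_i/t\big)^{1/2}.$$

We use this estimate twice. The choice $i=1$, $\Lambda=1$, $t=\kappa^{-1/2}$ gives

$$\alpha_{m+1}\le C(\sqrt\kappa+\sqrt m)/m\le C\log\kappa .$$

The choice $i=m+1$, $\Lambda=\frac18\log\kappa$, $t=\kappa^{-3/4}$ then gives

$$m\,\alpha_{2m+1}\le\kappa^{3/8}+C\big(m+\mu^2+\kappa^{3/4}\log\kappa\big)^{1/2}\le C(\sqrt m+\mu).$$

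Since $1\le\mu\le m$, we conclude that

$$\gamma\|g_p\|_{V,*}\le C\alpha_p\le C\alpha_{2m+1}\le C\sqrt{\mu/m}.$$

This is at most $\theta$ if $C_\theta$ is sufficiently large. □

### 3.2. The number of iterations

**Proposition 3.2.** *There is a constant $C$ such that $\gamma\|r_k\|_{V_\gamma,*}\le\frac12E_1$ for all $k\ge CH(\sqrt\gamma)$.*

*Proof.* By Proposition 2.1, the sets $W_j=\mathcal A_{j+1}\setminus\mathcal A_\gamma$ and the functions $g_j=r_{j+1}$ form a chain over $V_\gamma$ of any length $p$, with $u_j=\delta_{j+1}$. Here $U=y_1-y_{p+2}$, and $\lambda_1-\lambda_{p+2}=\gamma(\chi_{\mathcal A_\gamma}U+Z)$ with $Z=0$ on $\mathcal A_\gamma$. Lemma 3.1 gives

$$cS\le a(U,U)+\gamma^{-1}|\lambda_1-\lambda_{p+2}|_{L^2}^2\le(E_1+E_{p+2})^2 .$$

Since $S$ increases with $p$ and $E_{p+2}\to0$, we have $S\le CE_1^2$ for every $p$. By Poincaré's inequality, Proposition 3.1 applies with $\kappa=C\gamma$. We take $p=k-1$ and a sufficiently small fixed $\theta$. □

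**Theorem 3.1.** *For all $\gamma\ge1$ and $L\ge1$ we have $K(\gamma,L)\le C\,\Psi(\gamma,L)$.*

*Proof.* Put $\Gamma=\gamma^{n/2}$.

*Step 1: $L=N$ is an integer with $N\le\Gamma$.* We use (2.3) with $t=N^{2/n}\le\gamma$, and write $x=\sqrt\gamma N^{-1/n}\ge1$. For fixed $1\le i\le N$ set

$$W_j=\mathcal A_{k_{i-1}+j}\setminus\mathcal A_{k_i+1},\qquad g_j=r_{k_{i-1}+j}.$$

By (2.4) we have $V_i+\gamma\chi_{W_{j+1}}\le\gamma\chi_{\mathcal A_{k_{i-1}+j+1}}$ for $0\le j\le p$. The maximum principle gives $u_j\ge\delta_{k_{i-1}+j}$, so these data form a chain of length $p$ over $V_i$. It has $W_1=F_i$ and $W_{p+1}=\emptyset$.

Since $\|v\|_{V_{i-1}}^2\le(1+t\rho_i)\|v\|_{V_i}^2$, Lemma 3.1 yields

$$\sqrt S\le C\gamma\|r_{k_{i-1}}\|_{V_i,*}\le C(1+t\rho_i)^{1/2}R_{i-1}.$$

As $u_p=\gamma G_{V_i}r_{k_i}$, we also have $R_i\le C\sqrt S$ by (2.1). Hence there is a constant $C_1\ge1$, independent of $\theta$, such that

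$$R_i\le C_1\theta_i(1+t\rho_i)^{1/2}R_{i-1}.$$

Here $\theta_i=\theta$ if Proposition 3.1 applies to the $i$-th chain, and $\theta_i=1$ otherwise.

By Lemma 2.1, $\prod_i(1+t\rho_i)\le C_2^N$ for a constant $C_2>1$. At least $N/2$ indices therefore satisfy $t\rho_i\le C_2^2$, that is, $\gamma\rho_i\le(C_2x)^2$. Choose

$$\theta=(e^2C_1^2C_2)^{-1},\qquad p=\lceil C_\theta H(C_2x)\rceil\le CH(x).$$

Proposition 3.1 then applies to all these indices, and

$$R_N\le\big(C_1\sqrt{C_2\theta}\,\big)^NR_0=e^{-N}R_0 .$$

For every $k_0\ge CH(\sqrt\gamma)$, Proposition 3.2 and $V_0\ge V_\gamma$ give $R_0\le E_1/2$. Thus $E_{k_0+Np+1}\le e^{-N}E_1$ by (2.4). It follows that

$$K(\gamma,N)\le C\big(\Psi(\gamma,1)+\Psi(\gamma,N)\big)\le C\Psi(\gamma,N).$$

*Step 2: $\xi=L/\Gamma\ge C_3$.* Fix $C_3\ge e$ so large that $4n\sqrt\xi\ge C_0\log\xi$ for all $\xi\ge C_3$. Every integer $N\ge4nL/\log\xi$ then satisfies $N\ge C_0\Gamma\sqrt\xi$. Theorem 2.1 gives

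$$E_{N+2}\le\xi^{-N/(4n)}E_1\le e^{-L}E_1.$$

Hence $K(\gamma,L)\le2+4nL/\log\xi$. This is at most $C\Psi(\gamma,L)$, because $\Psi(\gamma,L)=nL(1-\xi^{-1/n})/\log\xi$ and $\Psi(\gamma,L)\ge1$.

*Step 3: $1\le L\le C_3\Gamma$.* Every iterate is a supersolution and may serve as a new starting point. Therefore $K(\gamma,L'+L'')\le K(\gamma,L')+K(\gamma,L'')$. With $N=\lfloor\min(L,\Gamma)\rfloor\ge L/(2C_3)$, Step 1 gives

$$K(\gamma,L)\le\lceil2C_3\rceil K(\gamma,N)\le C\Psi(\gamma,N)\le C\Psi(\gamma,L).\qquad\square$$

**Corollary 3.1.** *Let $s>0$ and $\gamma\ge2$, and let $y_0\in L^2(\Omega)$ be arbitrary. Then*

$$E_k\le\gamma^{-s}|y_0-y_\gamma|_{L^2}\qquad\text{for all }k\ge C_s\sqrt\gamma\,(\log\gamma)^{-1/n}.$$

*Proof.* For $k\ge0$ put $g=(\chi_{\mathcal A_\gamma}-\chi_{\mathcal A_{k+1}})w_\gamma$. Then $|g|\le|y_k-y_\gamma|$ pointwise, and

$$y_{k+1}-y_\gamma=\gamma G_{\gamma\chi_{\mathcal A_{k+1}}}g,\qquad\lambda_{k+1}-\lambda_\gamma=\gamma\chi_{\mathcal A_{k+1}}(y_{k+1}-y_\gamma)-\gamma g .$$

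Thus $E_{k+1}\le C\gamma|y_k-y_\gamma|_{L^2}$, and so $E_2\le C\gamma^2|y_0-y_\gamma|_{L^2}$. Now apply Theorem 3.1 to the iteration started at the supersolution $y_1$, with $L=\max(1,\log(C\gamma^{s+2}))$. □

**Remark 3.1.** Suppose that $\bar\lambda=0$, that $\psi\in H^1(\Omega)$ with $\min(0,\psi)\in H_0^1(\Omega)$, and that $y_0$ is the unconstrained solution. Then $E_1$ is bounded independently of $\gamma$. Indeed, $z=\min(y_0,\psi)\in H_0^1(\Omega)$ satisfies $z\le\psi$, with equality on $\mathcal A_1$. Testing the equations for $y_1$ and $y_\gamma$ with $y_1-z$ and $y_\gamma-z$ bounds $a(y,y)+\gamma^{-1}|\lambda|_{L^2}^2$ for both pairs.

## 4. Optimality of the estimate

We first construct a slowly decaying chain, and then data for which the algorithm reproduces it.

### 4.1. A slowly decaying chain

Fix a closed cube $Q\subset\Omega$ and an open ball $B_*\subset\Omega\setminus Q$. Given $N\ge1$, divide $Q$ into $\lceil(N+1)^{1/n}\rceil^n$ congruent closed cubes. Their side $\ell$ is comparable to $N^{-1/n}$. Traversing the rows in alternating directions, select distinct cubes $Q_0,\dots,Q_N$ such that consecutive ones share a face. Let $B_i$ and $B_i'$ be the balls of radii $\ell/4$ and $\ell/8$ concentric with $Q_i$. Let $O_i$ be the interior of $Q_{i-1}\cup Q_i$, and put $X=\sqrt\gamma\,\ell$.

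For an integer $m\ge1$, chosen below, let $k=Nm$ and $D_0=B_0$. For $1\le i\le N$ cut $B_i\setminus B_i'$ into $m$ concentric shells of thickness $\tau=\ell/(8m)$. Denote them, from the outside inwards, by $D_{(i-1)m+1},\dots,D_{im}$. We define a chain of length $k$ over $V=\gamma\chi_{B_*}$ by

$$W_j=\bigcup_{l=j}^kD_l,\qquad W_{k+1}=\emptyset,\qquad g_0=\chi_{D_0},\qquad g_{j+1}=\vartheta\,\chi_{D_{j+1}}u_j,\qquad\vartheta=2^{-1/k}.$$

By induction and Theorem 1.1, each $u_j$ is bounded and strictly positive on $Q$.

**Lemma 4.1.** *Let $1\le i\le N$, let $Y$ be $B_i'$ or $B_i\setminus B_i'$, and let $0\le V'\le\Theta\ell^{-2}$. If $h\in H_0^1(O_i)$ solves*

$$a_{V'}(\phi,h)=\ell^{-2}(\chi_Y,\phi)\quad\text{for all }\phi\in H_0^1(O_i),$$

*then $c_\Theta\le h\le C_\Theta$ on $B_{i-1}\cup B_i$.*

*Proof.* We have $h\ge0$. Coercivity and Poincaré's inequality on $O_i$ give $|h|_{L^2}\le C\ell^{n/2}$, so the upper bound follows from Theorem 1.1(a).

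The set $Y$ contains a ball of radius $\ell/16$. Testing with a scaled bump function in this ball gives $\|h\|_{V'}\ge c_\Theta\ell^{n/2-1}$. Hence $\int_Yh=\ell^2\|h\|_{V'}^2\ge c_\Theta\ell^n$. The convex hull of $B_{i-1}\cup B_i$ has distance $\ell/4$ from $\partial O_i$. A bounded number of applications of Theorem 1.1(b), on overlapping balls with $\rho=\ell/16$ centered in this hull, gives the lower bound. □

**Lemma 4.2.** *The integer $m$ can be chosen such that*

$$m\ge c\max(1,H(X)),\qquad\int_\Omega g_k\ge\big(c\min(1,X^2)\big)^N\int_\Omega g_0 .$$

*Proof.* Fix $i$ and $(i-1)m\le j<im$. The function $g_j$ is supported in $B_{i-1}\cup B_i$, outside the outer sphere of $D_{j+1}$. The set $W_{j+2}\cap O_i$ lies inside the inner sphere of $D_{j+1}$, and $V=0$ on $O_i$. Write $a_j=a_{\gamma\chi_{W_{j+1}}}$. For $0\le z\in L^2(O_i)$ define $T_jz\in H_0^1(O_i)$ by

$$a_j(\phi,T_jz)=\gamma(\chi_{D_{j+1}}z,\phi)\quad\text{for all }\phi\in H_0^1(O_i).$$

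Let $\tilde u\in H_0^1(O_i)$ solve $a_j(\tilde u,\cdot)=\gamma(g_j,\cdot)$ on $H_0^1(O_i)$. Then $\tilde u\le u_j$ by the maximum principle. Therefore

$$(g_{j+1},z)\ge\vartheta(\chi_{D_{j+1}}\tilde u,z)=\vartheta(g_j,T_jz). \tag{4.1}$$

*Large $X$.* Let $h$ be as in Lemma 4.1 with $Y=B_i'$ and $V'=0$, and put $v=h-T_jh$. Then

$$a_j(\phi,v)=(\ell^{-2}\chi_{B_i'}+\gamma\chi_{W_{j+2}}h,\phi)\quad\text{for all }\phi\in H_0^1(O_i). \tag{4.2}$$

Hence $0\le v\le h$, and $a(\phi,v)+\gamma(\phi,v)=0$ for $\phi$ supported in the shell $D_{j+1}$.

Suppose that $B_{4\rho}(\xi)\subset D_{j+1}$. Let $\varphi$ be a cutoff function in this ball that equals $1$ on $B_{2\rho}(\xi)$. Testing with $\varphi^2v$ gives

$$\gamma\int_{B_{2\rho}(\xi)}v^2\le C\rho^{-2}\int_{B_{4\rho}(\xi)}v^2 .$$

In the shell, $v$ is also a subsolution for the adjoint of $a$. Theorem 1.1(a), with zero potential, thus gives

$$v(\xi)\le\frac C{\sqrt\gamma\rho}\sup_{B_{4\rho}(\xi)}v .$$

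Choose $\rho=2C/\sqrt\gamma$. Starting from a point in the middle third of the shell, we can iterate this inequality $\lfloor\tau/(12\rho)\rfloor$ times. By Lemma 4.1 it follows that, on the middle third,

$$v\le\eta h,\qquad\eta=C\exp(-c_1X/m),$$

with a constant $c_1>0$.

Let $\phi$ equal $(v-\eta h)^+$ outside the middle sphere of $D_{j+1}$ and zero inside it. Then $\phi\in H_0^1(O_i)$ and $a(\phi,h)=0$, while $a(\phi,v)\le0$ by (4.2). Thus $a(\phi,\phi)=a(\phi,v-\eta h)\le0$, and $\phi=0$. Consequently $T_jh\ge(1-\eta)h$ on the support of $g_j$. By (4.1),

$$(g_{j+1},h)\ge\vartheta(1-\eta)(g_j,h).$$

Take $m=\lfloor\min(1,c_1/2)X/\log X\rfloor$. There is a constant $X_0\ge e$ such that $m\ge1$ and $\eta\le CX^{-2}\le1/(2m)$ for $X\ge X_0$. For such $X$ we multiply the last estimate over the $m$ shells. Lemma 4.1 then gives

$$\int g_{im}\ge c\,\vartheta^m\int g_{(i-1)m}.$$

*Small $X$.* For $X<X_0$ take $m=1$. Then $T_j1=X^2h$, where $h$ is as in Lemma 4.1 with $Y=B_i\setminus B_i'$, $V'=\gamma\chi_Y$ and $\Theta=X_0^2$. By (4.1),

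$$\int g_i\ge c\,\vartheta X^2\int g_{i-1}.$$

In both cases $m\ge c\max(1,H(X))$. Multiplying over $i$ and using $\vartheta^k=1/2$ proves the lemma. □

### 4.2. Construction of the data

Here $\bar\lambda=0$. For $0\le\gamma'<\gamma$ let $y^{(\gamma')}$ be the solution of (1.2) with parameter $\gamma'$. Thus $y^{(0)}$ is the unconstrained solution, and positive values of $\gamma'$ correspond to the continuation procedure of [9].

**Proposition 4.1.** *There is a constant $c_0\in(0,e^{-1}]$ with the following property. Let $\gamma\ge1$, $0\le\gamma'<\gamma$, $N\ge1$ an integer, and $x=\sqrt\gamma N^{-1/n}$. Then there are $f,\psi\in C_c^\infty(\Omega)$ and an index $k\ge cN\max(1,H(x))$ such that the iteration started at $y_0=y^{(\gamma')}$ satisfies*

$$E_{k+1}\ge\sqrt\nu\,|\nabla(y_{k+1}-y_\gamma)|_{L^2}>\big(c_0\min(1,x^2)\big)^NE_1. \tag{4.3}$$

*Proof.* Take the chain of Lemma 4.2. Since $X$ is comparable to $x$, the index $k=Nm$ has the required size. Put $U_j=\sum_{l=j}^ku_l$ and $\mathcal A=W_0\cup B_*$. We first construct data in $L^2(\Omega)$.

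For a number $T>0$ set

$$f=\gamma T\chi_{B_*},\qquad\psi=-T\ \text{ on }B_*,\qquad\psi=g_j+U_j\ \text{ on }D_j,$$

and define

$$y_0=G_{\gamma'\chi_{\mathcal A}}(f+\gamma'\chi_{\mathcal A}\psi)\ge(\gamma-\gamma')T\,G_{\gamma'\chi_{\mathcal A}}\chi_{B_*}.$$

By Theorem 1.1(b), the function $G_{\gamma'\chi_{\mathcal A}}\chi_{B_*}$ has a positive lower bound on $Q$. On $W_0$ the function $\psi$ is bounded and independent of $T$. We may therefore fix $T$ so large that $y_0>\psi$ on $\mathcal A$. Outside $\mathcal A$ we put $\psi=1+U_0+y_0$.

Now $\{y_0>\psi\}=\mathcal A$, so $y_0=y^{(\gamma')}$ and $\mathcal A_1=\mathcal A$. Moreover $\gamma\max(0,-\psi)=f$, so $y_\gamma=0$ and $\lambda_\gamma=f$.

We claim that

$$\mathcal A_{j+1}=W_j\cup B_*,\qquad y_{j+1}=U_j\qquad(0\le j\le k).$$

Assume that the first identity holds for some $j$. We have $\chi_{W_j}(U_j-\psi)=\sum_{l\ge j}\zeta_l$. Summing (3.1) over $l\ge j$ gives

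$$a(U_j,v)+\gamma(\chi_{W_j\cup B_*}(U_j-\psi),v)=(f,v),$$

so $y_{j+1}=U_j$. On $D_i$ we have $U_j-\psi=U_j-U_i-g_i$. For $i>j$ this is at least $(1-\vartheta)u_{i-1}>0$, and for $i\le j$ it is at most $-g_i<0$. Furthermore $U_j-\psi$ is positive on $B_*$ and negative outside $\mathcal A$. Hence $\mathcal A_{j+2}=W_{j+1}\cup B_*$, and the claim follows by induction.

Since $\lambda_1-\lambda_\gamma=\gamma(\chi_{B_*}U_0+Z)$, Lemma 3.1 gives

$$E_1^2=\|U_0\|_V^2+\gamma|Z|_{L^2}^2\le\gamma^2\|g_0\|_{V,*}^2+\gamma|g_0|_{L^2}^2\le C\gamma^2\ell^n .$$

Test the equation for $u_k=y_{k+1}-y_\gamma$ with a cutoff function in $Q_N$ that equals $1$ on $B_N$. This yields $\gamma\int g_k\le C\ell^{n/2-1}|\nabla u_k|_{L^2}$. By Lemma 4.2,

$$|\nabla(y_{k+1}-y_\gamma)|_{L^2}\ge c\,\ell\,\big(c\min(1,X^2)\big)^NE_1 .$$

As $\ell\ge c\,2^{-N}$ and $E_1>0$, this implies (4.3) for a sufficiently small $c_0$.

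It remains to approximate $f$ and $\psi$ in $L^2(\Omega)$ by functions in $C_c^\infty(\Omega)$. By strong monotonicity, $y^{(\gamma')}$ and $(y_\gamma,\lambda_\gamma)$ depend continuously on these data. In the construction above $y_j\ne\psi$ a.e. for $0\le j\le k$. Convergence of the perturbed iterate $y_j$ in $L^2(\Omega)$ therefore implies convergence of $\chi_{\mathcal A_{j+1}}$ in measure. Coercivity and dominated convergence then give convergence of $(y_{j+1},\lambda_{j+1})$ in $H_0^1(\Omega)\times L^2(\Omega)$. By induction, the strict inequality in (4.3) persists for sufficiently close smooth data. □

**Theorem 4.1.** *There is a constant $L_0\ge1$ such that*

$$c\,\Psi(\gamma,L)\le K(\gamma,L)\le C\,\Psi(\gamma,L)\qquad\text{for all }\gamma\ge1,\ L\ge L_0 .$$

*For any prescribed $\gamma'\in[0,\gamma)$, the lower bound remains valid, with the same constants, if the worst case is taken only over $\bar\lambda=0$, $f,\psi\in C_c^\infty(\Omega)$ and $y_0=y^{(\gamma')}$.*

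*Proof.* The upper bound is Theorem 3.1. For the lower bound let $\Gamma=\gamma^{n/2}$, $b_0=\log(1/c_0)\ge1$ and

$$N=\Big\lfloor\frac L{b_0+2\log^+(L/\Gamma)}\Big\rfloor .$$

Since $\Gamma\ge1$, there is $L_0$, independent of $\gamma$, such that $1\le N\le L$ for $L\ge L_0$. For $x=\sqrt\gamma N^{-1/n}$ we have

$$-N\log\big(c_0\min(1,x^2)\big)=N\Big(b_0+\frac2n\log^+\frac N\Gamma\Big)\le L .$$

Proposition 4.1 thus provides data with $E_{k+1}>e^{-L}E_1$. Hence

$$K(\gamma,L)>k\ge cN\max(1,H(x)).$$

If $L\le\Gamma$, then $N\ge cL$ and $H(x)\ge H(\sqrt\gamma L^{-1/n})$, which gives the claim. If $L>\Gamma$, then $N\ge cL/(1+\log(L/\Gamma))\ge c\,\Psi(\gamma,L)$. □

**Remark 4.1.** The extremal data depend on $\gamma$, $\gamma'$ and $L$. Theorem 4.1 shows that a warm start does not improve the worst-case order of relative error reduction at a single continuation stage. It does not exclude the gains observed in [8, 9] for particular data. Discretized problems and bilateral constraints are not covered by our results.
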